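# A Short Proof of Near-PACC Dual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Requirements such as fairness and robustness are often imposed on a model by solving an empirical dual problem. Chamon and Ribeiro showed that this rule is probably approximately correct constrained (PACC), up to an error set by the parametrization and by the multipliers of a tightened problem. We give a short proof of their theorem, for both average and pointwise constraints, with the same approximation error and the same rate. The main step turns multipliers on the samples into population multipliers by conditioning on a bad event. The proof uses no strong duality, complementary slackness, or convexity. We also make precise two points of the original statement: the output must come from a saddle point, and the constant in the sample complexity must depend on the feasibility margin. Counterexamples show that both are needed. A slightly relaxed rule needs neither.

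## 1 Introduction

A learned model often has to meet requirements besides accuracy. These can be written as constraints on its losses, on average or at almost every data point. Since the resulting problems are rarely convex in the parameters, it is common to solve their empirical duals instead. The main theorem of Chamon and Ribeiro [1, Thm. 2] supports this practice: the empirical dual yields approximately feasible models whose risk is optimal up to an explicit approximation error.

Their proof passes from the statistical problem to its dual, then to a parametrized dual, and finally to the empirical dual. It applies strong duality for semi-infinite programs to two problems and derives complementary slackness for two others. Yet the theorem asks only for an *upper* bound on the risk. A dual function is an infimum, so it can be bounded from above by substituting a model.

In this work, we prove the theorem in two steps. First, we show that sampling the pointwise constraints almost surely does not increase the value of the tightened dual problem. Second, we make two substitutions in the empirical Lagrangian and average the resulting bounds so that the multipliers cancel. Beyond basic measure theory, the only result used is the classical VC bound. The convexity and strong convexity hypotheses of [1] are not needed, nor is its strict feasibility hypothesis on every dataset.

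The statement in [1] requires some care. It is false if the learner merely returns a Lagrangian minimizer at the optimal multipliers. It is also false if its "absolute constant" is taken to be a universal number. We prove it for saddle points, which are the outputs analyzed in [1], with an explicit constant independent of the accuracy, confidence, VC dimension, and distributions. We then give a learner with the same guarantee whose output always exists.

## 2 Related work

The division of the error into duality, parametrization, and estimation gaps comes from [1, 2]. It was extended in [3] to non-convex losses with average constraints, again through strong duality. The closest treatment of pointwise constraints is that of Boero, Hounie, Chamon, and Ribeiro [4]. They compare the empirical and statistical dual values when the optimal multiplier is bounded, and then control the duality gap. The guarantees in [3, 4] are two-sided, whereas those in [1] and here are one-sided.

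The first inequality of our Proposition 1 has counterparts in [4, Thm. 1] and [5, Lemma 1], the latter proved under topological regularity conditions. Our contribution is the conditioning argument for it, which needs no topology, and the observation that it makes any analysis of the duality gap unnecessary.

The other ingredients are known. The tightened problem and its comparison with the original one are from [1]. Exchanging an infimum with an expectation is the usual proof that sample average approximations are biased downward [6]. Controlling multipliers through a Slater point is classical (see [7]) and is also done in [3]. Relaxing empirical constraints by the estimation error is standard in Neyman–Pearson classification [8] and is discussed in [3].

Lagrangian minimizers of non-convex problems are known to be possibly infeasible [9], and [5, 10, 11] bound their violations under further assumptions. The effect of feasibility margins on sample size is discussed in [11, 12]. Our examples show that both difficulties occur under all the hypotheses of [1].

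## 3 Constrained Learning

Let $\mathfrak D_0,\dots,\mathfrak D_{m+q}$ be distributions of pairs $z=(x,y)\in\mathcal X\times\mathcal Y$. Let $\mathcal H$ be a class of functions from $\mathcal X$ to a convex set $\mathcal U\subseteq\mathbb R^k$, and let $\ell_i:\mathcal U\times\mathcal Y\to\mathbb R$ be losses. Write $\ell_i(\phi,z)=\ell_i(\phi(x),y)$ and $R_i(\phi)=\mathbb E_{z\sim\mathfrak D_i}[\ell_i(\phi,z)]$. The problem of interest is

$$
\begin{aligned}
P^\star=\inf_{\phi\in\mathcal H}\quad & R_0(\phi)\\
\text{subject to}\quad & R_i(\phi)\le c_i, && i=1,\dots,m,\\
&\ell_j(\phi,z)\le c_j\quad \mathfrak D_j\text{-a.e.}, && j=m+1,\dots,m+q.
\end{aligned}
\tag{P-CSL}
$$

Sums over $i$ and $j$ always run over these two ranges.

The learner receives $N_i$ independent samples $z_{i,n}$ from each $\mathfrak D_i$, and $\hat R_i$ denotes the corresponding empirical risk. It returns a member of a parametrized class $\mathcal P=\{f_\theta:\theta\in\mathbb R^p\}\subseteq\mathcal H$. We adopt the usual measurability conventions of VC theory. The goal, from [1, Def. 3], is to obtain with probability $1-\delta$ a solution of the following kind.

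**Definition 1 (Near-PACC solution).** A function $f\in\mathcal P$ is an *$(\epsilon_0,\epsilon)$-solution* of (P-CSL) if

1. $R_0(f)\le P^\star+\epsilon_0+\epsilon$, and
2. $R_i(f)\le c_i+\epsilon$ for each average constraint, and $\Pr_{z\sim\mathfrak D_j}[\ell_j(f,z)>c_j]\le\epsilon$ for each pointwise constraint.

## 4 Near-PACC Learning

We first state the guarantee for the empirical dual (Sec. 4.1) and then treat the case in which it has no saddle point (Sec. 4.2).

### 4.1 The Empirical Dual Learner

For non-negative multipliers $\mu=(\mu_i)$ and $\lambda=(\lambda_{j,n})$, the empirical Lagrangian is

$$
\hat L(\theta,\mu,\lambda)=\hat R_0(f_\theta)+\sum_i\mu_i\big[\hat R_i(f_\theta)-c_i\big]+\sum_j\frac1{N_j}\sum_{n=1}^{N_j}\lambda_{j,n}\big[\ell_j(f_\theta,z_{j,n})-c_j\big].
\tag{1}
$$

The empirical dual problem is

$$
\hat D^\star=\sup_{\mu,\lambda\ge0}\hat d(\mu,\lambda),\qquad \hat d(\mu,\lambda)=\inf_\theta\hat L(\theta,\mu,\lambda).
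\tag{2}
$$

As in [1, Prop. 3], its output is $f_{\hat\theta}$ for a *saddle point* $(\hat\theta,\hat\mu,\hat\lambda)$, meaning that

$$
\hat L(\hat\theta,\mu,\lambda)\le\hat L(\hat\theta,\hat\mu,\hat\lambda)\le\hat L(\theta,\hat\mu,\hat\lambda)
\quad\text{for all }\theta\text{ and all }\mu,\lambda\ge0.
\tag{3}
$$

Each of our assumptions is a weakening of the one with the same number in [1].

**Assumption 1.** The losses take values in $[0,B]$ and are $M$-Lipschitz in their first argument. Without loss of generality, $B\ge1$ and $M>0$.

**Assumption 2.** For some $\nu>0$, every $\phi\in\mathcal H$ has an approximant $f_\theta\in\mathcal P$ with $\sup_x|f_\theta(x)-\phi(x)|\le\nu$. The VC dimension of $\mathcal P$ is at most $d_{\mathcal P}$, where $1\le d_{\mathcal P}<\infty$.

**Assumption 3.** Some $f_{\theta'}\in\mathcal P$ is feasible for the *tightened problem*, which is (P-CSL) with every threshold $c_i$, $i=1,\dots,m+q$, replaced by $\tilde c_i=c_i-M\nu$.

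As usual for real-valued losses (cf. [3, Def. 2]), the VC dimension refers to the families of level sets $\{z:\ell_i(f,z)>b\}$, $f\in\mathcal P$, $b\in\mathbb R$, one family for each loss.

The approximation error is defined through the tightened problem. For $\mu\ge0$ and non-negative functions $\lambda_j\in L_1(\mathfrak D_j)$, its Lagrangian and dual value are

$$
\begin{aligned}
\tilde L(\phi,\mu,\lambda)&=R_0(\phi)+\sum_i\mu_i\big[R_i(\phi)-\tilde c_i\big]+\sum_j\mathbb E_{z\sim\mathfrak D_j}\Big[\lambda_j(z)\big(\ell_j(\phi,z)-\tilde c_j\big)\Big],\\
\tilde D^\star&=\sup_{\mu,\lambda\ge0}\ \inf_{\phi\in\mathcal H}\tilde L(\phi,\mu,\lambda).
\end{aligned}
\tag{4}
$$

Following [1], let $(\mu_p^\star,\lambda_p^\star)$ attain this supremum, write $\|\lambda\|_{L_1}=\sum_j\mathbb E_{\mathfrak D_j}[\lambda_j]$, and set

$$
\epsilon_0=\big(1+\|\mu_p^\star\|_1+\|\lambda_p^\star\|_{L_1}\big)M\nu.
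\tag{5}
$$

If the supremum is not attained, all our results hold with $\tilde D^\star+M\nu$ in place of $P^\star+\epsilon_0$.

**Theorem 1.** *Let Assumptions 1–3 hold, let $\epsilon,\delta\in(0,1)$, and put $\kappa=B\big(2+B/(M\nu)\big)$. There is a universal constant $C_0$ such that, if*

$$
N_i\ \ge\ C_0\,\kappa^2\,\frac{d_{\mathcal P}+\log\big((m+q+1)/\delta\big)}{\epsilon^2},\qquad i=0,\dots,m+q,
\tag{6}
$$

*then with probability at least $1-\delta$ we have $\hat D^\star\le P^\star+\epsilon_0+\epsilon$, and every saddle point yields an $(\epsilon_0,\epsilon)$-solution $f_{\hat\theta}$ of (P-CSL).*

*The same holds with $\kappa=2B$ if $m=0$, or if $c_1,\dots,c_m$ are raised by $\epsilon/2$ in (1).*

*Proof.* See Appendix A. ∎

Theorem 1 gives [1, Thm. 2] with the same $\epsilon_0$ and with sample complexity $C\,(d_{\mathcal P}+\log(1/\delta))/\epsilon^2$, where $C=C_0\kappa^2(1+\log(m+q+1))$. The dependence on $B$ and $m+q$ is also present in the original argument [1, Prop. 3]. The dependence on the margin $M\nu$ is not stated there, but it is unavoidable for the unrelaxed rule (Sec. 5).

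**Remark 1.** When $q=0$, the approximant is used only through the inequalities $R_i(f_\theta)\le R_i(\phi)+M\nu$. It then suffices that $\mathbb E_{\mathfrak D_i}|f_\theta(x)-\phi(x)|\le\nu$ for all $i$, which recovers [1, Remark 1].

### 4.2 Learning Without a Saddle Point

A saddle point need not exist, even under the hypotheses of [1]. Those hypotheses nevertheless make $\mathcal H$ near-PACC learnable through $\mathcal P$. Exchange the infimum and supremum in (2) and relax the average constraints to obtain

$$
\begin{aligned}
\underset{\theta}{\text{minimize}}\quad&\hat R_0(f_\theta)\\
\text{subject to}\quad&\hat R_i(f_\theta)\le c_i+\epsilon/4,\qquad \ell_j(f_\theta,z_{j,n})\le c_j\qquad\text{for all }i,j,n.
\end{aligned}
\tag{7}
$$

**Theorem 2.** *In addition to Assumptions 1–3, suppose as in [1] that $\mathcal H$ and the losses $\ell_i(\cdot,y)$ are convex and that $f_{\theta'}$ is strictly feasible for the tightened problem. Let $\epsilon,\delta\in(0,1)$ and let (6) hold with $\kappa=4B$. With probability at least $1-\delta$, problem (7) is feasible, and every feasible $\hat\theta$ whose objective is within $\epsilon/4$ of the infimum yields an $(\epsilon_0,\epsilon)$-solution of (P-CSL).*

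*Proof.* See Appendix B. ∎

Here the sample complexity involves no margin and no optimum has to be attained. The price is that (7) is a constrained problem.

## 5 Counterexamples

The following examples show that the two qualifications in Theorem 1 are necessary. In both, $q=0$ and the hypotheses are constant functions, identified with their values $u$. We let $f_\theta$ be a point of $\mathcal P$ nearest to $\theta$. Both examples satisfy all the assumptions of [1], including convexity, strong convexity of $\ell_0$, and strict feasibility on every dataset.

**Lagrangian minimizers are not enough.** Take $\mathcal H=[-1,1]^2$ and $\ell_0(u)=|u-(1,1)|^2$. For $i=1,2$, take $\ell_i(u)=1+u_i$ and $c_i=1$. We may use $B=8$ and $M=6$. With $s=1/20$, put

$$
v_1=s(1,2),\quad v_2=s(1,-2),\quad v_3=s(-2,1),\qquad
\mathcal P=\{v_1,v_2,v_3\}\cup\{u\in\mathcal H:|u|\ge3s\}.
$$

Then $\nu=3s$ is admissible and $M\nu=0.9$, so $(-1,-1)$ is strictly feasible for the tightened problem. For every dataset,

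$$
\hat L(u,\mu)=2+|u|^2+\big\langle\mu-(2,2),\,u\big\rangle.
$$

At $\mu=(2,2)$, the minimum over $\mathcal P$ is $2+5s^2$, attained exactly at $v_1,v_2,v_3$. These vectors span $\mathbb R^2$ and satisfy $3v_1+5v_2+4v_3=0$. For any other $\mu$, the inner product is therefore negative at one of them, so $\hat d(\mu)<2+5s^2$.

Hence $(2,2)$ is the only dual solution. *Every* associated Lagrangian minimizer violates a constraint by at least $1/20$, whatever the sample size.

**The constant depends on the margin.** Fix $\nu\in(0,1/16)$. Take $\mathcal H=\mathcal P=[0,1]$, let $y$ be uniform on $\{-1,1\}$, and set

$$
\ell_0(u,y)=\tfrac12(1-u)^2,\qquad \ell_1(u,y)=\tfrac12(1+yu),\qquad c_1=\tfrac12+2\nu.
$$

We may use $B=M=1$ and $d_{\mathcal P}=2$. Every $u$ is strictly feasible for the tightened problem, so $P^\star=0$, $\mu_p^\star=0$, and $\epsilon_0=\nu$.

The empirical constraint reads $\bar yu\le4\nu$, where $\bar y$ is the mean of $N_1$ labels. It holds strictly at $u=0$. The empirical problem is convex with compact domain, so it has a saddle point, whose primal part $\hat u$ satisfies this constraint.

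Since $\mathbb E[\bar y^2]=1/N_1$ and $\mathbb E[\bar y^4]\le3/N_1^2$, the Paley–Zygmund inequality and symmetry give $\bar y\ge1/(2\sqrt{N_1})$ with probability at least $3/32$. If $N_1\le(16\nu)^{-2}$, then on this event

$$
\hat u\le8\nu\sqrt{N_1}\le\tfrac12,\qquad\text{so}\qquad R_0(\hat u)\ge\tfrac18>P^\star+\epsilon_0+\tfrac1{16}.
$$

Thus $\epsilon=\delta=1/16$ requires more than $(16\nu)^{-2}$ samples. No universal $C$ suffices, and the order $\nu^{-2}$ in (6) is sharp.

## 6 Conclusion

The near-PACC guarantee for the empirical dual follows from one conditioning argument, two substitutions, and the VC bound. Convexity is used only to produce a good model when the Lagrangian has no saddle point. We have not addressed the two-sided guarantees of [3, 4] or the computational cost of finding such a model.

## Appendix A. Proof of Theorem 1

We bound a sampled version of (4), transfer the bound to the empirical dual, and read off the properties of a saddle point.

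### A.1 The approximation gap

Replace only the pointwise terms of (4) by sample averages:

$$
L_S(\phi,\mu,\lambda)=R_0(\phi)+\sum_i\mu_i\big[R_i(\phi)-\tilde c_i\big]+\sum_j\frac1{N_j}\sum_{n=1}^{N_j}\lambda_{j,n}\big[\ell_j(\phi,z_{j,n})-\tilde c_j\big].
$$

Let $d_S(\mu,\lambda)=\inf_{\phi\in\mathcal H}L_S(\phi,\mu,\lambda)$.

**Proposition 1.** *Almost surely, for all $\mu,\lambda\ge0$,*

$$
d_S(\mu,\lambda)\ \le\ \tilde D^\star\ \le\ P^\star+\epsilon_0-M\nu.
\tag{8}
$$

*Proof.* A function $\phi$ feasible for (P-CSL) violates each tightened constraint by at most $M\nu$. Hence

$$
\tilde D^\star\le\tilde L(\phi,\mu_p^\star,\lambda_p^\star)\le R_0(\phi)+\epsilon_0-M\nu.
$$

Taking the infimum over such $\phi$ gives the second inequality.

For the first, fix $(\mu,\lambda)$ and suppose that the event $A=\{d_S(\mu,\lambda)>\tilde D^\star\}$ has positive probability. Since $\Pr[z_{j,n}\in E\mid A]\le\mathfrak D_j(E)/\Pr[A]$ for every measurable $E$, the law of $z_{j,n}$ given $A$ has a density $p_{j,n}$ with respect to $\mathfrak D_j$. The functions

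$$
\bar\lambda_j=\frac1{N_j}\sum_{n=1}^{N_j}\lambda_{j,n}\,p_{j,n}
$$

are non-negative and integrable, so they are admissible multipliers in (4). Therefore

$$
\tilde D^\star<\mathbb E\big[d_S(\mu,\lambda)\mid A\big]\le\inf_{\phi\in\mathcal H}\mathbb E\big[L_S(\phi,\mu,\lambda)\mid A\big]=\inf_{\phi\in\mathcal H}\tilde L(\phi,\mu,\bar\lambda)\le\tilde D^\star,
$$

a contradiction. So, almost surely, the first inequality holds for all rational $(\mu,\lambda)$. It extends to all $(\mu,\lambda)$ by continuity, since $d_S$ is an infimum of affine functions with uniformly bounded coefficients. ∎

No regularity of $\mathcal H$ is required here. If $d_S(\mu,\lambda)$ is not measurable, apply the argument to the essential infimum of the variables $L_S(\phi,\mu,\lambda)$. This is an infimum over countably many $\phi$, and so it is at least $d_S(\mu,\lambda)$.

### A.2 The estimation gap

We use the VC bound in the following form [13, Thm. 6.8]. There is a universal $C_0$ such that, for any family of sets of VC dimension at most $d$, any $\alpha,\delta'\in(0,1)$, and at least $C_0(d+\log(1/\delta'))/\alpha^2$ i.i.d. samples, with probability at least $1-\delta'$ the empirical frequency of every set is within $\alpha$ of its probability.

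Apply this to the level sets of each loss, with $\alpha=\epsilon/\kappa$ and $\delta'=\delta/(m+q+1)$, and put $\zeta=B\epsilon/\kappa$. We have $\alpha\le\epsilon$ and $\ell_i=\int_0^B\mathbb I[\ell_i>b]\,db$. By (6) and a union bound, with probability at least $1-\delta$ all $f\in\mathcal P$ satisfy

$$
\begin{aligned}
|\hat R_i(f)-R_i(f)|&\le\zeta, && i=0,\dots,m,\\
\Pr_{z\sim\mathfrak D_j}[\ell_j(f,z)>c_j]&\le\frac1{N_j}\sum_{n=1}^{N_j}\mathbb I[\ell_j(f,z_{j,n})>c_j]+\epsilon, && j=m+1,\dots,m+q.
\end{aligned}
\tag{9}
$$

We work on this event from now on. After discarding a null set, (8) also holds and $f_{\theta'}$ satisfies every sampled pointwise constraint.

**Proposition 2.** *On this event, $\hat D^\star\le P^\star+\epsilon_0+\epsilon-\zeta$.*

*Proof.* Let $\phi\in\mathcal H$ and let $f_\theta$ be its approximant. Replacing $\phi$ by $f_\theta$ raises each loss by at most $M\nu$, which in the constraints is exactly the amount of the tightening. Comparing term by term and using (9),

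$$
\hat L(\theta,\mu,\lambda)\le L_S(\phi,\mu,\lambda)+M\nu+\zeta+\zeta\|\mu\|_1.
$$

The left side is at least $\hat d(\mu,\lambda)$. Taking the infimum over $\phi$ and using (8) gives

$$
\hat d(\mu,\lambda)\le P^\star+\epsilon_0+\zeta+\zeta\|\mu\|_1.
\tag{10}
$$

Substituting $\theta'$ instead gives

$$
\hat d(\mu,\lambda)\le\hat L(\theta',\mu,\lambda)\le B+(\zeta-M\nu)\|\mu\|_1.
\tag{11}
$$

Let $t=\zeta/(M\nu)=\epsilon/(2M\nu+B)<1$, and add $1-t$ times (10) to $t$ times (11). The coefficient of $\|\mu\|_1$ is $\zeta-tM\nu=0$. Since $P^\star+\epsilon_0+\zeta\ge0$ and $2\zeta+tB=\epsilon$, we get

$$
\hat d(\mu,\lambda)\le P^\star+\epsilon_0+\zeta+tB=P^\star+\epsilon_0+\epsilon-\zeta
$$

for all $\mu,\lambda\ge0$. ∎

### A.3 The PACC solution

Let $(\hat\theta,\hat\mu,\hat\lambda)$ be a saddle point. By (3) and Proposition 2,

$$
\hat L(\hat\theta,\mu,\lambda)\le\hat d(\hat\mu,\hat\lambda)\le P^\star+\epsilon_0+\epsilon-\zeta\qquad\text{for all }\mu,\lambda\ge0.
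\tag{12}
$$

**Feasibility.** The left side of (12) is affine in the multipliers and bounded above, so none of their coefficients is positive. Hence $f_{\hat\theta}$ satisfies every empirical constraint. Since $\zeta\le\epsilon$, (9) gives part 2 of Definition 1.

**Near-optimality.** Setting $\mu=0$ and $\lambda=0$ in (12) and using (9),

$$
R_0(f_{\hat\theta})\le\hat R_0(f_{\hat\theta})+\zeta\le P^\star+\epsilon_0+\epsilon.
$$

For the last claim of the theorem, take $\kappa=2B$, so that $\zeta=\epsilon/2$. The term $\zeta\|\mu\|_1$ in (10) is absent if $m=0$, and it cancels if $c_1,\dots,c_m$ are raised by $\zeta$ in (1). In either case, (10) alone proves Proposition 2. The rest is unchanged, except that the average constraints now hold up to $2\zeta=\epsilon$. ∎

## Appendix B. Proof of Theorem 2

We use Slater's theorem for finitely many constraints [14, Sec. 8.6, Thm. 1]. Let $F_0,\dots,F_r$ be real convex functions on a convex subset of a vector space. If $F_0$ is bounded below and $F_1,\dots,F_r$ are all negative at some point, then

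$$
\inf\{F_0(u):F_1(u),\dots,F_r(u)\le0\}=\sup_{w\ge0}\ \inf_u\Big[F_0(u)+\sum_{a=1}^r w_aF_a(u)\Big].
$$

With $\kappa=4B$, the event (9) has probability at least $1-\delta$ and $\zeta=\epsilon/4$. The function $L_S$ is the Lagrangian of a convex problem on $\mathcal H$ with finitely many constraints, for which $f_{\theta'}$ is almost surely strictly feasible. By Slater's theorem and (8), there is almost surely a $\phi\in\mathcal H$ with

$$
R_0(\phi)\le P^\star+\epsilon_0-M\nu+\zeta,\qquad R_i(\phi)\le\tilde c_i,\qquad \ell_j(\phi,z_{j,n})\le\tilde c_j\quad\text{for all }i,j,n.
$$

On the event (9), its approximant $f_\theta$ is feasible for (7) and satisfies $\hat R_0(f_\theta)\le P^\star+\epsilon_0+2\zeta$. Any $\hat\theta$ as in the theorem therefore has

$$
R_0(f_{\hat\theta})\le\hat R_0(f_{\hat\theta})+\zeta\le\hat R_0(f_\theta)+2\zeta\le P^\star+\epsilon_0+\epsilon.
$$

Finally, $\hat\theta$ is feasible for (7). By (9), $R_i(f_{\hat\theta})\le c_i+2\zeta$ for each average constraint, and each pointwise constraint is violated with probability at most $\epsilon$. ∎
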